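# Sharp Nash Approximation Exponents for Linear Mean-Field Games with Discounted Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted games in which each of $N$ agents meets a uniformly chosen partner at every stage. The initial states are independent samples from a stationary mean-field equilibrium, and $\varepsilon(N)$ is the largest gain of a fully informed agent who deviates from the equilibrium policy. We keep Saldi's compactness, Lipschitz and strong convexity assumptions and weaken his stability condition. Let $\beta$ be the discount factor and $\kappa$ the Lipschitz constant of the closed-loop dynamics. On every compact state space, we prove that $\varepsilon(N)=O(N^{-\gamma})$ for an explicit $\gamma=\gamma(\beta,\kappa)\in(0,1]$, and that this order is attained in the worst case. On a $d$-dimensional state space, we prove that $\varepsilon(N)=O(d/N)$ if $\beta\min\{\kappa^2,2\}<1$, and we find the worst-case exponent otherwise. For finite action sets, we obtain the exact worst-case order $N^{-\min\{1/2,\log_4(1/\beta)\}}$, assuming only measurable dynamics and a bounded measurable cost.

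## 1. Introduction

This paper determines how accurately a stationary mean-field equilibrium solves a linear mean-field game with finitely many agents. In these games, introduced by Saldi [14], the cost and the next state of an agent depend on the state of one randomly drawn partner. Both are therefore linear in the empirical distribution of the states. As usual in mean-field game theory [8, 10], one solves the infinite population problem and lets all $N$ agents use the resulting policy. The error is the amount $\varepsilon(N)$ that one agent can save by deviating.

For discrete-time models, the convergence $\varepsilon(N)\to0$ is established in [1, 15]. The main theorem of [14, Theorem 4.5] gives an explicit bound for linear games on a compact state space $\mathsf X$. That bound contains the terms $\epsilon+\mathbb N(\epsilon,\mathcal F)/\sqrt N$, where $\epsilon>0$ is free and $\mathbb N(\epsilon,\mathcal F)$ is the covering number of a class of 1-Lipschitz functions. On $[0,1]^d$, the logarithm of this number has order $\epsilon^{-d}$, so the bound is no better than $(\log N)^{-1/d}$.

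Faster rates are known in other settings. For finite state spaces and local deviations, [17] proves the rate $N^{-1/2}$ when the population dynamics is non-expansive. It also gives a nonlinear example with error at least of order $N^{-\log_2(1/\beta)}$ for $\beta>1/\sqrt2$. The rate $N^{-1/2}$ is obtained for finite robust games under a stability hypothesis in [16], and a $1/N$ bound for linear-quadratic games is proved in [11]. On continuous spaces, arguments based on the Wasserstein distance of the empirical measure are limited by the sampling rate $N^{-1/d}$; see [4], and [2] for pairwise interactions. In continuous time, [7] avoids this loss by using metrics with smaller classes of test functions. Here we require only Lipschitz dependence on the states, and we compare the empirical measure with its limit only on the functions that the deviating agent encounters.

Several of our tools come from earlier work. Comparing a finite population with its limit through repeated ancestors is a classical method [6, 13]. Finner's inequality [3] is used for concentration in the manner of [5]. The identity in Step 1 of Lemma 4.4 is the performance difference lemma [9], and Lemma 5.1 uses a tree version of Frostman's mass distribution principle.

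### 1.1. Contributions

Let $\kappa$ be the closed-loop Lipschitz constant, called $\kappa_1$ in [14]. Items 1 and 2 hold under assumptions (a)–(d) of [14] and the condition $\beta\mathsf K_1<1$, which is needed to define $\kappa$ (see Section 3.2). The stronger condition $\beta\kappa<1$ of [14] is not needed.

1. On every compact state space, $\varepsilon(N)\le CN^{-\gamma}$ for all $N$ (Theorem 4.5), where
$$
\gamma=\begin{cases}\min\{1,\ \log_2(1/(\beta\kappa^2))\},&\kappa\le1,\\ \min\{1,\ \log_{2\kappa}(1/\beta)\},&1\le\kappa\le2,\\ \min\{1,\ \log_4(1/\beta)\},&\kappa\ge2.\end{cases}
$$
For every $(\beta,\kappa)$, this order is attained by games that depend on $N$ but have fixed constants. A single game attains it up to a factor $(\log N)^4$ (Theorem 5.2).

2. On a state space of dimension $d$, $\varepsilon(N)\le C(d/N)^s$ for every $s\in(0,1]$ with $\beta\min\{\kappa^2,2\}^s<1$ (Theorem 4.6). The supremum of these exponents cannot be improved, even for $d=1$ (Theorem 5.3). When $\beta\kappa<1$, some $s>1/2$ is always allowed.

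3. For finite action sets, the exact worst-case order over measurable games with costs in $[0,1]$ is $N^{-\min\{1/2,\log_4(1/\beta)\}}$ (Theorems 4.7 and 5.2). Such games are not covered by the main theorem of [14].

**Notation.** We write $\mathcal P(\mathsf X)$ for the Borel probability measures on $\mathsf X$, $\nu(f):=\int f\,d\nu$, and $\mathsf e[\mathbf x]:=\frac1N\sum_i\delta_{x_i}$. For a process $\mathbf x(t)$ in $\mathsf X^N$, we set $m_t:=\mathsf e[\mathbf x(t)]$. Test functions are bounded and Borel measurable. The Euclidean norm is $\|\cdot\|$, and the $L^2$ norm is $\|\cdot\|_2$.

## 2. Preliminary Definitions and Results

This section treats an uncontrolled particle system. A random variable $Y$ is *$v$-subgaussian* if $\mathbb Ee^{\theta Y}\le e^{\theta^2v/2}$ for all real $\theta$. For such variables,
$$
\mathbb Ee^{Y^2/(4v)}\le\sqrt2,\qquad \mathbb E\max_{l\le n}Y_l^2\le4v\log(2n).\tag{1}
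$$
The first bound follows by averaging over a centered Gaussian $\theta$ of variance $1/(2v)$. The second follows from the first by Jensen's inequality. Also, if each term of a sum is conditionally subgaussian given the past, then the parameters add.

**Lemma 2.1.** *Let $G$ be a function of finitely many independent variables $\xi_i$.*

(i) *If changing $\xi_i$ alone changes $G$ by at most $c_i$, then $G-\mathbb EG$ is $\frac14\sum_ic_i^2$-subgaussian.*

(ii) *Suppose that $G=\sum_Sp_S\,g_S((\xi_i)_{i\in S})$, where $p$ is a probability distribution on index sets, each $g_S$ has oscillation at most 1, and $\sum_{S\ni i}p_S\le\eta$ for all $i$. Then $G-\mathbb EG$ is $\eta/4$-subgaussian.*

*Proof.* Part (i) is McDiarmid's inequality [12]. Finner's inequality [3] states that
$$
\mathbb E\prod_SY_S^{w_S}\le\prod_S(\mathbb EY_S)^{w_S}
$$
if $Y_S\ge0$ depends only on $(\xi_i)_{i\in S}$, $w_S\ge0$, and $\sum_{S\ni i}w_S\le1$ for all $i$. Take $w_S=p_S/\eta$ and $Y_S=e^{\theta\eta(g_S-\mathbb Eg_S)}$. Hoeffding's lemma gives $\mathbb EY_S\le e^{\theta^2\eta^2/8}$. Since $\sum_Sw_S=1/\eta$, part (ii) follows. ∎

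Let $\mathsf X$ be a Borel space. Let $d_{\mathsf X}\le1$ be either a metric generating its topology or the discrete metric. For $F:\mathsf X^n\to\mathbb R$, let $[F]$ be the sum of its $n$ coordinatewise Lipschitz constants. We put $W_1(\nu,\nu'):=\sup_{[f]\le1}|\nu(f)-\nu'(f)|$.

Let $P(\cdot|x,z)$ be a transition probability such that
$$
W_1\big(P(\cdot|x,z),P(\cdot|x',z')\big)\le k_1d_{\mathsf X}(x,x')+k_2d_{\mathsf X}(z,z'),\qquad\kappa:=k_1+k_2>0.\tag{2}
$$
For the discrete metric, (2) always holds with $k_1=k_2=1$. Define $\Phi(\nu):=\iint P(\cdot|x,z)\,\nu(dx)\nu(dz)$, and let $\mu$ be a fixed point of $\Phi$. For $F:\mathsf X^n\to\mathbb R$, define
$$
\Gamma F(\mathbf x,\mathbf z):=\int F(\mathbf y)\prod_{l=1}^nP(dy_l|x_l,z_l).
$$
Then $[\Gamma F]\le\kappa[F]$ and $\Phi(\nu)^{\otimes n}(F)=\nu^{\otimes2n}(\Gamma F)$. In particular, $\Phi$ is $\kappa$-Lipschitz for $W_1$. We use the quantities
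$$
\kappa_-:=\min\{\kappa,1\},\qquad\kappa_+:=\min\{\max\{\kappa,1\},2\},\qquad\tau:=\min\{\kappa_+^2,2\},
$$
$$
b_t:=\sum_{j=0}^t\min\{\kappa,2\}^j\min\Big\{1,\frac{2^{j+1}}N\Big\},\qquad v_t:=\frac{(t+1)\tau^t}N.
$$

In the *free system*, $\mathbf x(0)\sim\mu^{\otimes N}$. At time $s$, each particle $i$ independently draws a uniform partner $\sigma_i(s)\in\{1,\dots,N\}$ and a new state $x_i(s+1)\sim P(\cdot|x_i(s),x_{\sigma_i(s)}(s))$.

A *pinned system with horizon $t$* is defined in the same way, with one exception. For each $s\le t$, the states $x_i(s)$ with $i$ in a fixed set $S_s$ take prescribed values, where $|S_s|\le2^{t-s}$. The free system is the case $S_s=\emptyset$.

The *ancestors* of particle $i$ at time $t$ are given by
$$
\mathcal A_t:=\{i\},\qquad\mathcal A_s:=\mathcal A_{s+1}\cup\{\sigma_l(s):l\in\mathcal A_{s+1}\}.
$$
Thus $|\mathcal A_s|\le2^{t-s}$. The next two lemmas bound the bias and the fluctuations of a pinned system.

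**Lemma 2.2.** *In a pinned system with horizon $t$, we have $|\mathbb Em_t(f)-\mu(f)|\le b_t$ whenever $[f]\le1$.*

*Proof.* If $\kappa>2$, we pass to the discrete metric, which preserves $[f]\le1$. So assume $\kappa\le2$. Let $j=t-s$, $n=2^j$ and $F=\Gamma^jf$. For independent uniform indices $I_1,\dots,I_n$,
$$
\mathbb Em_s^{\otimes n}(F)=\mathbb EF(x_{I_1}(s),\dots,x_{I_n}(s)).
$$
Call $l$ bad if $I_l\in S_s\cup\{I_1,\dots,I_{l-1}\}$. This has probability at most $\min\{1,2n/N\}$. Replace each bad coordinate by a fresh sample from $\int P(\cdot|x_{I_l}(s-1),z)\,m_{s-1}(dz)$, or from $\mu$ if $s=0$. This changes the expectation by at most $\kappa^j\min\{1,2n/N\}$.

Given the indices and the past, the coordinates are now independent. The new expectation is therefore $\mathbb Em_{s-1}^{\otimes2n}(\Gamma F)$ if $s\ge1$, and $\mu^{\otimes n}(\Gamma^tf)=\mu(f)$ if $s=0$. Summing the errors over $s$ gives the result. ∎

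**Lemma 2.3.** *Consider a pinned system with horizon $t$, and let $[f]\le1$. Let $G_s(\mathbf x)$ be the expectation of $m_t(f)$ when the system is run from $\mathbf x$ at time $s$. Then:*

(i) *changing one coordinate changes $G_s$ by at most $\tau^{t-s}/N$;*

(ii) *under any product law on $\mathsf X^N$, $G_s-\mathbb EG_s$ is $\tau^{t-s}/N$-subgaussian;*

(iii) *$m_t(f)-\mathbb Em_t(f)$ is $v_t$-subgaussian.*

*Proof.* Move one particle by a distance $\eta$. The next-state law of every other particle moves by at most $k_2\eta/N$ in $W_1$, and its own law moves by at most $(k_1+k_2/N)\eta$. These distances sum to at most $\kappa\eta$. By backward induction, $G_s$ is $\kappa^{t-s}/N$-Lipschitz in each coordinate.

Next, write $G_s(\mathbf x)=\mathbb Ef(x_I(t))$ with $I$ uniform, and condition on the ancestor set $\mathcal A_s$ of $I$. The law of $\mathcal A_s$ does not depend on $\mathbf x$, and $\mathbb P(i\in\mathcal A_s)\le2^{t-s}/N$ by symmetry. Given $\mathcal A_s=S$, the expectation depends only on $(x_i)_{i\in S}$. Hence $G_s$ has the form in Lemma 2.1(ii), with $\eta=2^{t-s}/N$.

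Since $\min\{\kappa,2\}\le\tau$ and $\min\{\kappa^2,2\}\le\tau$, these two descriptions and Lemma 2.1 give (i) and (ii). The coordinates of $\mathbf x(s)$ are conditionally independent given the past. So (iii) follows by applying (ii) to the increments of the martingale $G_s(\mathbf x(s))$. ∎

The bias admits a second bound in terms of the size $\mathcal N(\delta)$ of a smallest $\delta$-net of $\mathsf X$.

**Lemma 2.4.** *Let $(\mathsf X,d_{\mathsf X})$ be compact, and let $\nu_t:=\mathbb Em_t$ in the free system. For every $\delta>0$,*
$$
W_1(\nu_t,\mu)\le2t\Big(\max\{\kappa,1\}^t\delta+\sqrt{v_t\log(2\mathcal N(\delta))}\Big).
$$

*Proof.* Since $\nu_0=\mu$, we have
$$
\nu_t-\mu=\sum_{s=0}^{t-1}\big(\Phi^j(\nu_{s+1})-\Phi^j(\Phi\nu_s)\big),\qquad j=t-s-1.\tag{3}
$$
Take $n$ independent copies of the system, with empirical measures $m_s^1,\dots,m_s^n$. For $F:\mathsf X^n\to\mathbb R$, put $\Psi_{\mathbf y}:=\int\Gamma F(\mathbf y,\mathbf z)\prod_lm_s^l(dz_l)$. As $\nu_{s+1}=\mathbb E\Phi(m_s)$,
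$$
\big|\nu_{s+1}^{\otimes n}(F)-(\Phi\nu_s)^{\otimes n}(F)\big|=\Big|\mathbb E\int(\Psi_{\mathbf y}-\mathbb E\Psi_{\mathbf y})\prod_lm_s^l(dy_l)\Big|\le\mathbb E\sup_{\mathbf y}|\Psi_{\mathbf y}-\mathbb E\Psi_{\mathbf y}|.\tag{4}
$$
Restricting each $y_l$ to a $\delta$-net costs at most $2\kappa[F]\delta$.

*Case $\kappa\le\sqrt2$.* Use (4) with $n=1$ and $[F]\le1$. By Lemma 2.3(iii) and (1),
$$
W_1(\nu_{s+1},\Phi\nu_s)\le2\kappa\Big(\delta+\sqrt{v_s\log(2\mathcal N(\delta))}\Big).
$$
Multiply by $\kappa^j$, use $\kappa^{2(j+1)}v_s\le v_t$, and sum in (3).

*Case $\kappa>\sqrt2$.* Now $\tau=2$. For $[f]\le1$, use (4) with $n=2^j$ and $F=\Gamma^jf$. The left side is then the absolute value of the $s$th term of (3), evaluated at $f$.

The variable $\Psi_{\mathbf y}$ averages a function of oscillation at most 1 over one uniform particle from each copy. Each of the $nN$ particles is a time-$r$ ancestor of a chosen particle with probability at most $2^{s-r}/N$. The ancestor argument of Lemma 2.3 therefore shows that $\Psi_{\mathbf y}-\mathbb E\Psi_{\mathbf y}$ is $v_s$-subgaussian. There are $\mathcal N(\delta)^n$ net points, so (4) is at most
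$$
2\kappa^{j+1}\delta+2\sqrt{nv_s\log(2\mathcal N(\delta))}.
$$
Since $nv_s\le v_t$, summation completes the proof. ∎

## 3. Linear Mean-field Games

A game consists of Borel spaces $\mathsf X$ and $\mathsf A$, a transition probability $\bar p(\cdot|x,a,z)$, a bounded measurable cost $\bar c(x,a,z)\ge0$, and a discount factor $\beta\in(0,1)$. At time $t$, the agents choose their actions $a_i(t)$ simultaneously. Each agent then independently draws a uniform partner, with state $z_i(t)\sim m_t$. It pays $\bar c(x_i(t),a_i(t),z_i(t))$ and moves according to $\bar p(\cdot|x_i(t),a_i(t),z_i(t))$.

Let $c(x,a,\nu)$ and $p(\cdot|x,a,\nu)$ be the averages of $\bar c$ and $\bar p$ over $z\sim\nu$. Agent $i$ minimizes
$$
J_i:=\mathbb E\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),m_t).
$$
Let $\Pi$ be the set of randomized policies that may use the current states of all agents and the whole past. It contains the stationary policies allowed in [14].

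### 3.1. Stationary Infinite Population Limit

Given $\mu^*\in\mathcal P(\mathsf X)$, let $V$ be the bounded solution of
$$
V(x)=\min_aq(x,a,\mu^*),\qquad q(x,a,\nu):=c(x,a,\nu)+\beta\int V(y)\,p(dy|x,a,\nu).
$$
It exists by the contraction principle if $\mathsf A$ is finite, and also under the assumptions below. For a policy $\pi^*:\mathsf X\to\mathcal P(\mathsf A)$, put
$$
P(\cdot|x,z):=\int\bar p(\cdot|x,a,z)\,\pi^*(da|x).
$$

**Definition 1.** The pair $(\mu^*,\pi^*)$ is a *stationary mean-field equilibrium* (MFE) if $\Phi(\mu^*)=\mu^*$ and, for every $x$, the measure $\pi^*(\cdot|x)$ is concentrated on the minimizers of $q(x,\cdot,\mu^*)$.

Thus $\pi^*$ is optimal from every state, as is the policy used in [14, Lemma 3.1]. We fix an MFE, let $\mathbf x(0)\sim(\mu^*)^{\otimes N}$, and define
$$
\varepsilon(N):=J_1(\pi^*,\dots,\pi^*)-\inf_{\pi\in\Pi}J_1(\pi,\pi^*,\dots,\pi^*).
$$
By symmetry, this is the least $\varepsilon$ for which $(\pi^*,\dots,\pi^*)$ is an $\varepsilon$-Nash equilibrium.

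### 3.2. Assumptions

Conditions (a)–(d) are those of [14].

- **(a)** $\mathsf X$ is a compact metric space, and $\mathsf A\subset\mathbb R^k$ is compact and convex.
- **(b)** $\bar c$ is Lipschitz in $(x,a,z)$ with constants $(\mathsf L_1,\mathsf L_2,\mathsf L_3)$.
- **(c)** $\bar p$ is $W_1$-Lipschitz in $(x,a,z)$ with constants $(\mathsf K_1,\mathsf K_2,\mathsf K_3)$.
- **(d)** There are $\rho>0$ and continuous functions $\mathbb L_1,\mathbb L_2$ with the following property. If $J:\mathsf X\times\mathcal P(\mathsf X)\times\mathsf X\to[0,\infty)$ is Lipschitz with constants $\mathsf R=(\mathsf R_1,\mathsf R_2,\mathsf R_3)$, then
$$
c(x,a,\nu)+\beta\int J(y,\nu,x)\,p(dy|x,a,\nu)
$$
is differentiable and $\rho$-strongly convex in $a$. Its gradient in $a$ is Lipschitz in $(x,\nu)$ with constants $(\mathbb L_1(\mathsf R),\mathbb L_2(\mathsf R))$.
- **(e′)** $\beta\mathsf K_1<1$.

As in [14], set
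$$
\mathsf L^*:=\frac2\rho\,\mathbb L_1\Big(\frac{\mathsf L_1}{1-\beta\mathsf K_1},0,0\Big),\qquad\kappa:=\mathsf K_1+\mathsf K_2\mathsf L^*+\mathsf K_3.
$$
We may assume $\kappa>0$. We rescale the metric so that $d_{\mathsf X}\le1$, which does not change $\kappa$.

The case of a single action is trivial. Otherwise we pass to the affine hull of $\mathsf A$, so that $\mathsf A$ contains a closed ball with center $a_0$ and radius $r_0>0$. Let $a_l$ be $a_0$ plus $r_0$ times the $l$th coordinate vector.

Below, $C$ denotes constants that depend only on $\beta$, $\mathsf A$ and the constants in (b)–(d) after this rescaling. They do not depend on $N$ or otherwise on $\mathsf X$.

**Lemma 3.1.** *Under (a)–(d) and (e′), $V$ is $\mathsf L_1/(1-\beta\mathsf K_1)$-Lipschitz, and $\pi^*$ is deterministic and $\mathsf L^*$-Lipschitz. Hence (2) holds with $k_1=\mathsf K_1+\mathsf K_2\mathsf L^*$ and $k_2=\mathsf K_3$. Moreover, $\bar p$ is affine in $a$, and there are a transition probability $P_0$ and a constant $M$, depending only on $\mathsf A$, such that*
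$$
\bar p(\cdot|x,a,z)\le MP_0(\cdot|x,z)\qquad\text{for all }x,a,z.\tag{5}
$$

*Proof.* The claims on $V$ and $\pi^*$ are in [14, Section 3.2], and we recall the argument. The Bellman operator preserves nonnegative $\mathsf L_1/(1-\beta\mathsf K_1)$-Lipschitz functions. By (d) with $J=V$, the minimizer is unique. Adding the first-order optimality conditions at two states gives the Lipschitz bound.

Let $g$ be Lipschitz, and apply (d) with $J=\theta(\sup|g|\pm g(y))$ and $\nu=\delta_z$. Dividing by $\theta$ and letting $\theta\to\infty$ shows that $\int g\,d\bar p(\cdot|x,a,z)$ is both convex and concave in $a$. Lipschitz functions determine measures, so $\bar p$ is affine in $a$.

Finally, put $M=1+\operatorname{diam}(\mathsf A)/r_0$. For each $a\in\mathsf A$, there is $a'$ in the ball with $a_0=a/M+(1-1/M)a'$. Thus (5) holds with $P_0(\cdot|x,z)=\bar p(\cdot|x,a_0,z)$. ∎

## 4. Approximate Equilibrium in $N$-agent Linear MFGs

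In this section, agents $2,\dots,N$ use $\pi^*$ and agent 1 uses some $\pi\in\Pi$. We apply Section 2 with $\mu=\mu^*$. For $h:\mathsf X^2\to\mathbb R$, put
$$
D_h(\mathbf x):=\int h(x_1,z)\,(\mathsf e[\mathbf x]-\mu^*)(dz).
$$
For a Borel map $\iota:\mathsf X\to\mathsf X$, write $h^\iota(x,z):=h(\iota(x),z)$ and define
$$
e_t(\iota):=\sup\big\{\|D_{h^\iota}(\mathbf x(t))\|_2:\ \pi\in\Pi,\ [h(x,\cdot)]\le1\text{ for all }x\big\}.
$$
We write $e_t$ when $\iota$ is the identity. Clearly $e_t(\iota)\le e_t\le1$.

The test function $h(x_1(t),\cdot)$ depends on a state that agent 1 can steer after observing the population. The first lemma controls this dependence.

**Lemma 4.1.** *If (2) and (5) hold, then $e_t\le b_t+2\sqrt{v_t\log(2M^t)}$.*

*Proof.* Let $\mathbb E^0$ refer to the system in which agent 1 moves according to $P_0$. Applying (5) at each step gives
$$
\mathbb E^\pi\varphi(\mathbf x(t))\le M^t\,\mathbb E^0\varphi(\mathbf x(t))\qquad\text{for all }\varphi\ge0.\tag{6}
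$$
Realize this reference system with independent initial states, partners and uniform transition noises. Let $(\mathcal A_s)$ be the ancestors of agent 1 at time $t$. Let $\mathcal G$ be generated by these sets, the initial states in $\mathcal A_0$, and the partners and noises at each time $s<t$ of the agents in $\mathcal A_{s+1}$.

The event that $(\mathcal A_s)$ equals a given sequence $(S_s)$ involves only the variables $\sigma_i(s)$ with $i\in S_{s+1}$. Given $\mathcal G$, the unrevealed variables therefore remain independent with their original laws. Moreover, the states $x_i(s)$ with $i\in\mathcal A_s$ are $\mathcal G$-measurable, and $1\in\mathcal A_s$ for all $s$. So, given $\mathcal G$, we have a pinned system and a fixed test function $h(x_1(t),\cdot)$.

By Lemmas 2.2 and 2.3, $D_h(\mathbf x(t))$ is the sum of a term bounded by $b_t$ and a $v_t$-subgaussian term. Hence (1) and (6) give
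$$
\mathbb E^\pi\exp\Big(\frac{(|D_h(\mathbf x(t))|-b_t)_+^2}{4v_t}\Big)\le\sqrt2\,M^t.
$$
The result follows from Jensen's inequality. ∎

**Lemma 4.2.** *Suppose that (2) and (5) hold, and let $r\in\{1,2\}$. Then*
$$
\sum_t\beta^te_t^r\le C(\beta,\kappa,M)\,N^{-\gamma_r},\qquad\gamma_r:=\min\Big\{\frac r2,\ \frac{\log(1/(\beta\kappa_-^r))}{\log(2\kappa_+)}\Big\}.
$$

*Proof.* Put $\theta=\beta\kappa_-^r$, $\Lambda=2\kappa_+$ and $g=\log_\Lambda(1/\theta)$. First,
$$
\sum_t\beta^t\min\{1,b_t\}^r\le C\sum_j\theta^j\min\{1,\Lambda^j/N\}^r.\tag{7}
$$
For $\kappa>1$, this follows from $b_t\le4\Lambda^t/N$. For $\kappa\le1$, it follows from Minkowski's inequality, because delaying a sequence by $i$ steps multiplies its $\beta^t$-weighted $\ell^r$ norm by $\beta^{i/r}$.

If $g<r$, the terms on the right of (7) grow geometrically until $\Lambda^j$ reaches $N$, and then decay geometrically. Their sum is $O(N^{-g})$. If $g\ge r$, then $\theta\Lambda^{r/2}<1$, and the inequality $\min\{1,y\}^r\le y^{r/2}$ gives $O(N^{-r/2})$.

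The second term in Lemma 4.1 contributes at most a constant times
$$
\sum_t\beta^t\min\{1,(t+1)v_t\}^{r/2}\le N^{-\gamma_r}\sum_t(t+1)^2(\beta\tau^{\gamma_r})^t.
$$
This series converges. Indeed, $\tau=1$ if $\kappa\le1$. If $\kappa>1$, then $\tau<\Lambda$ and $\beta\Lambda^{\gamma_r}\le1$. ∎

For $d\ge1$, we say that $\mathsf X$ has *dimension at most $d$* if $\mathcal N(\delta)\le(3/\delta)^d$ for $0<\delta\le1$. By volume comparison, this holds for every set of diameter at most 1 in a $d$-dimensional normed space.

**Lemma 4.3.** *Assume (a)–(d) and (e′), and let $\mathsf X$ have dimension at most $d$. Let $\iota_N$ be a Borel nearest-point map onto a smallest $1/N$-net. Then*
$$
e_t(\iota_N)^2\le C(t+1)^4\tau^t\,d/N.
$$

*Proof.* If $16^t\le N$, then $b_t\le2(t+1)4^t/N\le2(t+1)/\sqrt N$, and Lemma 4.1 gives the claim. The claim is trivial if $v_t>1$. So assume $N<16^t$ and $v_t\le1$.

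Fix $f$ with $[f]\le1$, and let $G_s$ be as in Lemma 2.3 for the free system. Condition on the past, including agent 1's action at time $s-1$. The coordinates of $\mathbf x(s)$ are then independent, and only the first has a different law than in the free system. By Lemma 2.3(i), the conditional mean of $G_s(\mathbf x(s))$ is within $\tau^{t-s}/N$ of $G_{s-1}(\mathbf x(s-1))$. Together with Lemma 2.3(ii), this shows that $m_t(f)-\nu_t(f)$ is the sum of a $v_t$-subgaussian variable and a term bounded by $v_t$.

The function $h(\iota_N(x_1),\cdot)$ is one of $\mathcal N(1/N)$ fixed functions. By (1),
$$
e_t(\iota_N)\le W_1(\nu_t,\mu^*)+v_t+2\sqrt{v_t\log(2\mathcal N(1/N))}.
$$
Apply Lemma 2.4 with $\delta=\max\{\kappa,1\}^{-t}/N$. Since $N<16^t$, both logarithms of covering numbers are at most $Cd(t+1)$. Using $v_t\le\sqrt{v_t}$, we obtain the claim. ∎

We next show that strong convexity makes the gain quadratic in these errors.

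**Lemma 4.4.** *Assume (a)–(d) and (e′). If $d_{\mathsf X}(x,\iota(x))\le\delta\le1$ for all $x$, then*
$$
\varepsilon(N)\le C\delta+C\sum_t\beta^te_t(\iota)^2.
$$

*Proof.* We proceed in three steps.

*Step 1.* Let $V^N(\mathbf x)$ be the cost of agent 1 from $\mathbf x$ when everyone uses $\pi^*$. Let $Q^N(\mathbf x,a)$ be its cost when its first action is replaced by $a$, and let $\mathbb E_{\mathbf x,a}$ be the corresponding expectation. Telescoping $\beta^tV^N(\mathbf x(t))$ gives
$$
J_1(\pi^*,\dots,\pi^*)-J_1(\pi,\pi^*,\dots,\pi^*)=\sum_t\beta^t\,\mathbb E^\pi\big[V^N(\mathbf x(t))-Q^N(\mathbf x(t),a_1(t))\big].\tag{8}
$$
Define
$$
h_a(x,z):=\beta\int V(y)\,\bar p(dy|x,a,z),\qquad h_*(x,z):=q(x,\pi^*(x),\delta_z),
$$
and put $u(x,a):=\int h_a(x,z)\,\mu^*(dz)$. These functions are $C$-Lipschitz in all their variables. Since $q(x_1,\pi^*(x_1),\mathsf e[\mathbf x])-V(x_1)=D_{h_*}(\mathbf x)$, telescoping $\beta^jV(x_1(j))$ gives
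$$
Q^N(\mathbf x,a)=c(x_1,a,\mathsf e[\mathbf x])+u(x_1,a)+R(\mathbf x,a),
$$
$$
R(\mathbf x,a):=D_{h_a}(\mathbf x)+\sum_{j\ge1}\beta^j\,\mathbb E_{\mathbf x,a}D_{h_*}(\mathbf x(j)).
$$
By Lemma 3.1, $u$ and $R$ are affine in $a$. Also $|R|\le C$, so $R$ is $C$-Lipschitz in $a$.

*Step 2.* Fix $\mathbf x$, and put $y=\iota(x_1)$, $a^*=\pi^*(y)$ and
$$
\tilde Q(a):=c(y,a,\mathsf e[\mathbf x])+u(y,a)+R(\mathbf x,a).
$$
The Lipschitz bounds give $V^N(\mathbf x)-Q^N(\mathbf x,a)\le\tilde Q(a^*)-\tilde Q(a)+C\delta$.

Let $g(y,z):=\nabla_ac(y,\pi^*(y),\delta_z)$. By (d) with $J=0$, this function is $C$-Lipschitz in $z$. Take difference quotients from $a^*$ toward $a_0,\dots,a_k$, and use (b) and dominated convergence. This shows that $g$ is bounded and Borel, and that $\nabla_ac(y,a^*,\nu)=\int g(y,z)\,\nu(dz)$. Therefore
$$
\nabla\tilde Q(a^*)=\nabla_aq(y,a^*,\mu^*)+\Delta(\mathbf x),\qquad\Delta:=D_{g^\iota}+\nabla_aR.
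$$
Optimality gives $\langle\nabla_aq(y,a^*,\mu^*),a-a^*\rangle\ge0$. As $\tilde Q$ is $\rho$-strongly convex,
$$
\tilde Q(a^*)-\tilde Q(a)\le\|\Delta\|\,\|a-a^*\|-\frac\rho2\|a-a^*\|^2\le\frac{\|\Delta\|^2}{2\rho}.\tag{9}
$$

*Step 3.* The $l$th coordinate of $\nabla_aR$ is $(R(\cdot,a_l)-R(\cdot,a_0))/r_0$. Replacing $h_{a_l}$ and $h_*$ by $h_{a_l}^\iota$ and $h_*^\iota$ changes $R(\cdot,a_l)$ by at most $C\delta$. The policy that follows $\pi$ before time $t$, plays $a_l$ at time $t$, and then follows $\pi^*$ belongs to $\Pi$. The conditional Jensen inequality therefore gives
$$
\|\Delta(\mathbf x(t))\|_2\le C\delta+C\sum_{j\ge0}\beta^je_{t+j}(\iota).
$$
By Minkowski's inequality,
$$
\sum_t\beta^t\Big(\sum_j\beta^je_{t+j}(\iota)\Big)^2\le(1-\sqrt\beta)^{-2}\sum_t\beta^te_t(\iota)^2.
$$
Combining these bounds with (8) and (9) completes the proof. ∎

We can now prove the main results.

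**Theorem 4.5.** *Under (a)–(d) and (e′), every MFE satisfies, for all $N\ge1$,*
$$
\varepsilon(N)\le CN^{-\gamma},\qquad\gamma=\min\Big\{1,\ \frac{\log(1/(\beta\kappa_-^2))}{\log(2\kappa_+)}\Big\}.
$$

*Proof.* Apply Lemma 4.4 with the identity map and $\delta=0$. Then apply Lemma 4.2 with $r=2$. ∎

**Theorem 4.6.** *Assume (a)–(d) and (e′), and let $\mathsf X$ have dimension at most $d$. Let $s\in(0,1]$ satisfy $\beta\min\{\kappa^2,2\}^s<1$. Then every MFE satisfies*
$$
\varepsilon(N)\le C_s(d/N)^s\qquad\text{for all }N\ge1,
$$
*where $C_s$ does not depend on $d$ or $N$. In particular, $\varepsilon(N)\le Cd/N$ if $\beta\kappa^2<1$ or $\beta<1/2$.*

*Proof.* The condition on $s$ is equivalent to $\beta\tau^s<1$. Since $e_t(\iota_N)\le1$, we have $e_t(\iota_N)^2\le e_t(\iota_N)^{2s}$. Lemmas 4.3 and 4.4 give
$$
\varepsilon(N)\le\frac CN+C\Big(\frac dN\Big)^s\sum_t(t+1)^4(\beta\tau^s)^t.
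$$
The series converges. ∎

The last upper bound uses none of the assumptions in Section 3.2.

**Theorem 4.7.** *Let $\mathsf X$ be any Borel space, let $\mathsf A$ be finite, and let $0\le\bar c\le1$. Then every MFE satisfies, for all $N\ge1$,*
$$
\varepsilon(N)\le C(\beta,|\mathsf A|)\,N^{-\min\{1/2,\ \log_4(1/\beta)\}}.
$$

*Proof.* Use the discrete metric, so that (2) holds with $\kappa=2$. Condition (5) holds with $M=|\mathsf A|$ and with $P_0$ the average of $\bar p$ over the actions. For every $\pi\in\Pi$, telescoping gives
$$
J_1(\pi,\pi^*,\dots,\pi^*)=\mu^*(V)+\sum_t\beta^t\,\mathbb E^\pi\big[q(x_1(t),a_1(t),m_t)-V(x_1(t))\big].
$$
Since $0\le q\le1/(1-\beta)$, replacing $m_t$ by $\mu^*$ changes the $t$th expectation by at most $|\mathsf A|e_t/(1-\beta)$. After the replacement, each expectation is nonnegative, and it vanishes for $\pi=\pi^*$. Thus
$$
\varepsilon(N)\le\frac{2|\mathsf A|}{1-\beta}\sum_t\beta^te_t,
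$$
and Lemma 4.2 with $r=1$ applies. ∎

## 5. Optimality of the Rates

All our examples are prediction games. Take a kernel $P$ on a compact space satisfying (2) with $k_1=k_2=\lambda:=\kappa/2\le1$, a fixed point $\mu^*$, and a 1-Lipschitz function $\phi:\mathsf X\to[0,1]$. Let $\bar p=P$ for all actions.

In the *quadratic game*, $\mathsf A=[0,1]$ and $\bar c=(a-\phi(z))^2$. Conditions (a)–(d) and (e′) hold with
$$
(\mathsf L_1,\mathsf L_2,\mathsf L_3)=(0,2,2),\quad(\mathsf K_1,\mathsf K_2,\mathsf K_3)=(\lambda,0,\lambda),\quad\rho=2,\quad(\mathbb L_1,\mathbb L_2)=(0,2).
$$
By enlarging $\mathsf K_3$, the same game also serves as an example for every larger $\kappa$. The MFE action is $\mu^*(\phi)$, and the best response is the stationary policy $m_t(\phi)$. Hence
$$
\varepsilon(N)=\sum_t\beta^t\,\mathbb E\big(m_t(\phi)-\mu^*(\phi)\big)^2.\tag{10}
$$

In the *binary game*, $\mathsf A=\{0,1\}$ and $\bar c=\frac12\big(1-a(\phi(z)-\mu^*(\phi))\big)$. The policy $\pi^*\equiv0$ gives an MFE, and
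$$
\varepsilon(N)=\frac12\sum_t\beta^t\,\mathbb E\big(m_t(\phi)-\mu^*(\phi)\big)_+.\tag{11}
$$

The simplest choice is the *coin example*: $\mathsf X=\{0,1\}$, $\phi(z)=z$, and $P$ is a fair coin toss. Then (10) equals $1/(4(1-\beta)N)$, and (11) has order $N^{-1/2}$.

### 5.1. General Compact State Spaces

In the next example, a state records the labels of the agent's ancestors, and the cost detects repeated labels.

Fix $\kappa\in(0,2]$, an integer $T\ge1$ and an alphabet $E$ with $16^T$ letters. Define metrics $\varrho_j$ on words of length $2^j$ by
$$
\varrho_0(u,u'):=1_{\{u\ne u'\}},\qquad\varrho_{j+1}(uw,u'w'):=\min\{1,\ \lambda\varrho_j(u,u')+\lambda\varrho_j(w,w')\},
$$
where $uw$ denotes concatenation. Let $\mathsf X_T:=\prod_{j=0}^TE^{2^j}$, with metric $d_T(x,y):=\max_j\varrho_j(x^j,y^j)$.

An agent in state $x$ whose partner is in state $z$ moves to
$$
(\xi,\ x^0z^0,\ \dots,\ x^{T-1}z^{T-1}),
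$$
where $\xi$ is a fresh uniform letter. Coupling the fresh letters verifies (2) with $k_1=k_2=\lambda$. The uniform law $\mu_T$ is the unique fixed point, because $\Phi^{T+1}(\nu)=\mu_T$ for every $\nu$.

Let $\phi_T(x)$ be the $\varrho_T$-distance from $x^T$ to the set of words with no repeated letter. This function is 1-Lipschitz, and a union bound gives $\mu_T(\phi_T)\le4^{-T}$. Put $C_\kappa:=2$ if $\kappa\le1$, and $C_\kappa:=3\kappa/(\kappa-1)$ otherwise.

**Lemma 5.1.** (i) *For all $t,T,N$, we have $\mathbb Em_t(\phi_T)\ge\mu_T(\phi_T)-1/N$.*

(ii) *If $T\ge3$ and $C_\kappa(2\kappa_+)^T\le N$, then $\mathbb Em_T(\phi_T)\ge(2\kappa)^T/(128N)$.*

*Proof.* By symmetry, it suffices to consider agent 1. Let $n_j$ be its number of distinct ancestors $j$ steps back. Reveal their partners one at a time. Each partner is an already listed agent with probability at most $2^{j+1}/N$. So $\mathbb En_{j+1}\ge2\mathbb En_j-2\cdot4^j/N$, and induction gives
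$$
\mathbb E(2^j-n_j)\le4^j/N.\tag{12}
$$

For (i), let $j=\min\{t,T\}$. The word $x_1^T(t)$ is a concatenation of the level-$(T-j)$ words of the ancestors at time $t-j$. For distinct agents, these words are independent and uniform, since they are initial words or fresh letters. They are also independent of the later partners. Thus $x_1^T(t)$ is uniform given $n_j=2^j$. By (12),
$$
\mathbb Em_t(\phi_T)\ge(1-4^T/N)\,\mu_T(\phi_T)\ge\mu_T(\phi_T)-1/N.
$$

We prove (ii) in two steps.

*Step 1: many well-spread repetitions.* Let $n=2^{T-1}$, so that $4\le n\le N/4$. The word $x_1^T(T)$ consists of $n$ two-letter words $x_i^0(0)\,x_{\sigma_i(0)}^0(0)$, where $i$ runs through the time-1 ancestors with multiplicity. For each distinct $i$, mark the second position of its first occurrence.

Let $U$ be the set of marked positions, and write $\sigma_u$ for the partner that supplies position $u$. Given the partners at times $1,\dots,T-1$, the set $U$ is fixed and the $\sigma_u$ are independent and uniform. By (12), $\mathbb E|U|\ge3n/4$. Jensen's inequality then gives $\mathbb E\binom{|U|}2\ge3n^2/16$.

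Let $W$ be the set of $u\in U$ that share their partner with another marked position. Call a pair $\{u,u'\}\subset U$ *good* if:

- $\sigma_u=\sigma_{u'}$, and no third marked position has this partner;
- for $0\le j\le T$, each dyadic block of length $2^j$ that meets the pair contains at most $\lambda^{-j}$ points of $W\setminus\{u,u'\}$.

Condition on $\sigma_u=\sigma_{u'}$. The first requirement fails with probability at most $n/N$. Every other marked position belongs to $W$ with probability at most $n/N$. If $\kappa\le1$, the second requirement is automatic. If $\kappa>1$, Markov's inequality bounds the total failure probability by
$$
\frac nN\Big(1+2\sum_{j=0}^T\kappa^j\Big)\le\frac{C_\kappa(2\kappa)^T}{2N}\le\frac12.
$$
In both cases, the expected number of good pairs is at least $3n^2/(32N)$.

*Step 2: the cost of removing them.* Good pairs are disjoint. Let $\omega$ put mass $\lambda^T/3$ on each position in a good pair. A dyadic block $B$ of length $2^j$ contains at most $\lambda^{-j}+2\le3\lambda^{-j}$ such positions. So $\omega(B)\le\lambda^{T-j}$.

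Combining this bound with the recursive definition of $\varrho_j$, induction on $j$ gives, for any two words $w,w'$,
$$
\omega\{u\in B:w_u\ne w'_u\}\le\lambda^{T-j}\varrho_j(w|_B,w'|_B).
$$
A word with no repeated letter differs from $x_1^T(T)$ in at least one position of each good pair. Hence $\phi_T(x_1(T))$ is at least $\lambda^T/3$ times the number of good pairs. Its expectation is at least $\lambda^Tn^2/(32N)=(2\kappa)^T/(128N)$. ∎

**Theorem 5.2.** *Fix $\beta\in(0,1)$ and $\kappa>0$, and let $\gamma$ be as in Theorem 4.5. There is $c>0$ with the following properties.*

(i) *For every large $N$, some quadratic game with these parameters, a finite state space and a unique MFE has $\varepsilon(N)\ge cN^{-\gamma}$. Its constants in (b)–(d) do not depend on $N$.*

(ii) *One quadratic game with these parameters and a compact state space has an MFE with $\varepsilon(N)\ge cN^{-\gamma}/(\log N)^4$ for all large $N$.*

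(iii) *For every large $N$, some binary game with a finite state space has an MFE with $\varepsilon(N)\ge cN^{-\min\{1/2,\log_4(1/\beta)\}}$.*

*Proof.* We may assume $\kappa\le2$. If $\gamma=1$, the coin example gives (i) and (ii). Otherwise $\kappa>1/\sqrt2$. Let $T$ be the largest integer with $C_\kappa(2\kappa_+)^T\le N$. By Lemma 5.1(ii), for large $N$,
$$
\mathbb Em_T(\phi_T)-\mu_T(\phi_T)\ge\frac{\kappa_-^T}{512\,C_\kappa}-4^{-T}\ge c\,\kappa_-^T.\tag{13}
$$
By (10), $\varepsilon(N)\ge c^2(\beta\kappa_-^2)^T\ge c^2N^{-\gamma}$. This proves (i).

For (ii), take $\mathsf X=\prod_{l\ge1}\mathsf X_l$, with metric $\sum_ld_l/(2l^2)$ and $\phi=\sum_l\phi_l/(2l^2)$. All components use the same partner and independent fresh letters. Then $\mathsf X$ is compact, (2) is preserved, and $\mu^*=\bigotimes_l\mu_l$ is a fixed point. By (13) and Lemma 5.1(i),
$$
\mathbb Em_T(\phi)-\mu^*(\phi)\ge\frac{c\,\kappa_-^T}{2T^2}-\frac1N.
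$$
The last term is negligible, since $\kappa_-^T\ge N^{-1/2}$ and $T\le\log_2N$. Now (10) gives (ii).

For (iii), use the coin example if $\beta\le1/2$. Otherwise use (13) with $\kappa=2$. Then (11) gives $\varepsilon(N)\ge c\beta^T/2$, where $T\le\log_4N$. ∎

### 5.2. Finite-Dimensional State Spaces

The coin example shows that Theorem 4.6 cannot hold with $s>1$. The next result shows that its other restriction on $s$ is necessary, except possibly at the endpoint.

**Theorem 5.3.** *Let $s>0$ and $\beta\min\{\kappa^2,2\}^s>1$. There is a quadratic game on a compact interval, with parameters $(\beta,\kappa)$, that has an MFE with $\varepsilon(N)\ge cN^{-s}$ for some $c>0$ and all large $N$.*

*Proof.* By decreasing $\kappa$, we may assume $1<\kappa<\sqrt2$ and $\beta\kappa^{2s}>1$. Choose $\theta\in(0,1)$ with $\beta\theta^4\kappa^{2s}>1$. Put $\lambda=\kappa/2$ and $v=1/(1-2\lambda^2)$. Choose $\ell>\sqrt{v+1}$ so large that
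$$
\big(1-(v+1)/\ell^2\big)\big(1-1/\ell^2\big)\ge\theta.
$$
Let $B=7\ell$ and $\mathsf X=[-B,B]$, with metric $|x-y|/(2B)$ and $\phi(z)=(z+B)/(2B)$. The next state is $\lambda(x+z)+\xi$ clipped to $\mathsf X$, where $\xi$ is a standard Gaussian. Then (2) holds with $k_1=k_2=\lambda$. No clipping occurs if $|\xi|\le\ell$ and $\min\{|x|,|z|\}\le\ell$, since $8\lambda+1<7$.

By the Schauder–Tychonoff theorem, $\Phi$ has a symmetric fixed point $\mu^*$. It satisfies $\mu^*(z^2)\le2\lambda^2\mu^*(z^2)+1$, so $\mu^*(z^2)\le v$. Lemma 4.3 and Chebyshev's inequality give
$$
\mathbb P\big(m_t(z^2)>v+1\big)\le C(t+1)^4\kappa^{2t}/N.\tag{14}
$$

For $t\ge1$, let $Z_i(t)$ be the derivative of $x_i(t)$ with respect to a common shift of the noises $\xi_1(0),\dots,\xi_N(0)$. It exists almost surely. It vanishes when the last move of agent $i$ is clipped. Otherwise,
$$
Z_i(1)=1,\qquad Z_i(t+1)=\lambda\big(Z_i(t)+Z_{\sigma_i(t)}(t)\big).
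$$
Thus $Y_t:=\kappa^{1-t}N^{-1}\sum_iZ_i(t)$ lies in $[0,1]$, and $\mathbb EY_1\ge\theta$.

On the event $|\xi_i(t)|\le\ell$, keep the first summand of the recursion when $|x_{\sigma_i(t)}(t)|\le\ell$, and keep the second when $|x_i(t)|\le\ell$. This gives
$$
\mathbb E[Y_{t+1}\mid\text{past}]\ge Y_t\,m_t([-\ell,\ell])\,\mathbb P(|\xi|\le\ell).
$$
Outside the event in (14), the right side is at least $\theta Y_t$. Iterating, we obtain
$$
\mathbb EY_T\ge\theta^T-C(T+1)^5\kappa^{2T}/N.
$$
Let $T$ be the largest integer with $(\kappa/\theta)^{2T}\le N$. Then $\mathbb EY_T\ge\theta^T/2$ for large $N$.

The empirical mean $m_T(z)$ is a Lipschitz function of the noises. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$
\kappa^{T-1}\mathbb EY_T=\mathbb E\Big[m_T(z)\sum_i\xi_i(0)\Big]\le\sqrt N\,\|m_T(z)\|_2.
$$
Since $N<(\kappa/\theta)^{2T+2}$, (10) yields
$$
\varepsilon(N)\ge c\,\beta^T(\kappa\theta)^{2T}/N\ge c'(\beta\theta^4)^T\ge c'\kappa^{-2sT}\ge c'N^{-s}.
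$$
This completes the proof. ∎

## 6. Conclusion

Under (a)–(d) and (e′), we have replaced the covering-number bound of [14] by polynomial bounds with the best possible worst-case exponents. On general compact spaces, the exponent is determined by repeated ancestors. In finite dimension, it is determined by the amplification of sampling noise, and the error is $O(d/N)$ when $\beta\min\{\kappa^2,2\}<1$. We have also found the exact worst-case order for measurable games with finitely many actions.

The lower bounds concern the worst game with given $(\beta,\kappa)$, and particular games may converge faster. When $\beta\min\{\kappa^2,2\}\ge1$, we have not decided whether Theorem 4.6 holds at the endpoint exponent.
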